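# Distributed Mechanism Design with Private Equilibrium Messages for Multicast Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed mechanism, each of $N$ agents announces one message to her neighbors in a message graph, and her rate and tax are computed from the messages she hears. We ask when the efficient multicast allocation can be fully implemented in pure Nash equilibria so that the equilibrium messages tell no coalition of $\tau$ agents anything beyond its own rates. Privacy is statistical: it holds up to an arbitrarily small error, under a random selection of equilibrium, for bounded marginal valuations. For $1\le\tau\le N-2$, we give a condition on the graph that is sufficient for every multicast network and necessary whenever the agents share a bottleneck link. Already for $\tau=1$, trees and complete graphs fail the condition, while a ring satisfies it exactly when $N\ge5$. No graph satisfies it with $\tau\ge2\sqrt{N/e}$, and projective planes attain this order. Our mechanism has polynomial allocation and tax functions. Its message dimension is linear in $N$ when $\tau$, the maximum degree, and the numbers of links and groups are fixed.

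**Index Terms:** mechanism design, rate allocation, privacy, secret sharing, Nash equilibrium

## I. Introduction

Efficient rate allocation depends on valuations that the users of a network keep to themselves. Mechanism design supplies incentives to act on this information, traditionally through a center that collects all messages. Distributed mechanisms dispense with the center and let each agent's allocation and tax depend only on the messages in her neighborhood. Heydaribeni and Anastasopoulos [1], [2] designed such a mechanism for multicast transmission. It fully implements the efficient allocation in Nash equilibria (NE), with a message dimension that is linear in the number of agents. Related mechanisms exist for private and public goods [3] and for energy communities [4].

The information that used to reach the center now reaches the neighbors, who may be competitors. At a NE of the mechanism in [1], every neighbor of an agent can compute her rate and, if it is positive, her marginal valuation. We ask on which message graphs such disclosure can be avoided altogether. The allocation must remain exactly efficient. There are no private channels, since a message is heard by all neighbors of its sender. Moreover, the options available to an agent are determined by her neighbors' messages, which others may overhear.

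Our contributions, for coalitions of at most $\tau$ agents with $1\le\tau\le N-2$, are as follows.

- (a) We give a two-part condition on the message graph under which every multicast network has a private, fully implementing distributed mechanism. Privacy is in the statistical sense of Section II-B. The mechanism is individually rational and weakly budget balanced at NE, and a variant has only strict NE.
- (b) Each agent's message dimension is bounded in terms of $\tau$, the maximum degree, and the numbers of links and groups, independently of $N$ and of the diameter. For semialgebraic mechanisms, some dependence on the degree is unavoidable.
- (c) When the agents share a bottleneck link, the condition is necessary, with no regularity assumed of the allocation and tax functions. In particular, neither the trees used in [1], [2] nor broadcasting to everyone can provide privacy.
- (d) The condition forces $\tau<2\sqrt{N/e}$, and this order is attained for infinitely many $N$.

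The closest communication model is that of Franklin and Yung [5], who studied private communication among non-strategic parties over partial broadcast channels. The second part of our condition is a connectivity requirement of their kind. The first part comes from incentives, and it is what excludes the ring of four agents.

Equilibrium messages also resemble the certificates in distributed zero-knowledge proofs [6], [7]. There, certificates are delivered privately to non-strategic nodes, and the universal construction of [7] uses a random oracle and certificates of size polynomial in $N$. The compiler of [8] protects against one curious node, using private channels and an overhead that grows with the diameter. Private computation of the equilibrium of a given game is studied in [9], and privacy concerns in centralized implementation in [10]. To our knowledge, the question above has not been considered.

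We use polynomial secret sharing [11], its multiplication property [12], and additive masks on edges [13]. Prices set by neighbors and summary messages are as in [1]. The step that keeps the dimension linear is to verify all agents' local constraints at once, through the equality case of Bessel's inequality.

Section II gives the model. Section III defines the mechanism, and Section IV establishes its properties. Section V shows that the graph condition cannot be relaxed and examines its consequences. Section VI gives the variant with strict equilibria, and Section VII concludes. The supporting facts and lemmas are proved in the Appendix.

## II. Model

We use the multicast model of [1]. The agents $\mathcal N=\{1,\dots,N\}$ are divided into $K$ groups $\mathcal G_k$, and agent $i$ belongs to group $k(i)$. There are $L$ links, with capacities $c^l>0$. Agent $i$ uses a nonempty set $\mathcal L_i$ of $L_i$ links. The users of link $l$ form the set $\mathcal N^l$, and $\mathcal G_k^l=\mathcal G_k\cap\mathcal N^l$. The groups present on $l$ form the set $\mathcal K^l$, of size $K^l\ge2$.

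Each valuation $v_i:\mathbb R_+\to\mathbb R$ is increasing, strictly concave and twice continuously differentiable. The efficient allocation $x^*(v)$ is the unique maximizer of $\sum_iv_i(x_i)$ over

$$\mathcal X=\Big\{x\in\mathbb R_+^N:\ \sum_{k\in\mathcal K^l}\max_{i\in\mathcal G_k^l}x_i\le c^l\ \text{ for all } l\Big\}.$$

The agents *share a bottleneck* if some link of smallest capacity is used by all of them.

### A. Necessary and Sufficient Optimality Conditions

Let $\mathcal B$ be the space of arrays $\beta=(\beta_k^l)$ with $\sum_{k\in\mathcal K^l}\beta_k^l=0$ for every $l$. We think of $c^l/K^l+\beta_k^l$ as the bandwidth of group $k$ on link $l$.

Consider rates $x\in\mathbb R_+^N$ and prices $p\in\mathbb R^N$. A *certificate* for $(x,p)$ consists of $\beta\in\mathcal B$ and nonnegative vectors
$$u_i=\big((z_i^l)_{l\in\mathcal L_i},(\mu_i^l)_{l\in\mathcal L_i},\eta_i\big),\qquad i\in\mathcal N,$$
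such that

$$x_i+z_i^l-c^l/K^l=\beta_{k(i)}^l\qquad\text{for all } i,\ l\in\mathcal L_i,\tag{1a}$$

$$p_i+\eta_i-\sum_{l\in\mathcal L_i}\mu_i^l=0\qquad\text{for all } i,\tag{1b}$$

$$\sum_{i\in\mathcal G_k^l}\mu_i^l=\frac1{K^l}\sum_{i\in\mathcal N^l}\mu_i^l\qquad\text{for all } l,\ k\in\mathcal K^l,\tag{1c}$$

$$\sum_ip_ix_i=\sum_l\frac{c^l}{K^l}\sum_{i\in\mathcal N^l}\mu_i^l.\tag{1d}$$

**Fact 1.** The pair $(x,p)$ has a certificate if and only if $x$ belongs to $\mathcal X$ and maximizes $p\cdot x$ over $\mathcal X$. If $p\in[0,P]^N$, all entries of a certificate are bounded by a constant depending only on $P$ and the network.

### B. Distributed Mechanisms and Privacy

The message graph is a connected undirected graph on $\mathcal N$ with maximum degree $\Delta$. We write $\mathcal N(i)$ for the neighbors of $i$. For $S\subseteq\mathcal N$, the set $\mathcal N[S]$ consists of $S$ and all neighbors of its members.

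A *distributed mechanism* specifies for each agent a message space $\mathcal M_i$, which is a Borel subset of a Euclidean space, a rate $\hat x_i(m)\ge0$, and a tax $\hat t_i(m)$. The last two depend only on $m_i$ and $m_{\mathcal N(i)}$. Payoffs are $v_i(\hat x_i(m))-\hat t_i(m)$, and $\mathcal{NE}(v)$ is the set of pure NE. The mechanism *fully implements* $x^*$ if, for every $v$, the set $\mathcal{NE}(v)$ is nonempty and $\hat x=x^*(v)$ on it.

The *view* of a coalition $S$ is $m_{\mathcal N[S]}$. Its members pool what they hear but do not deviate jointly. They necessarily know $v_S$ and $x_S^*(v)$, and we want them to learn nothing more.

**Definition.** A *selection* assigns to each $v$ a probability measure $\pi_v$ concentrated on a Borel subset of $\mathcal{NE}(v)$. It is *$(\tau,\epsilon,P)$-private* if the following holds. Let $|S|\le\tau$, and let $v,\tilde v$ be profiles whose marginal valuations are all at most $P$, with
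$$v_S=\tilde v_S,\qquad x_S^*(v)=x_S^*(\tilde v).$$
Then the laws of the view of $S$ under $\pi_v$ and $\pi_{\tilde v}$ are within $\epsilon$ in total variation.

A mechanism is *$\tau$-private* if it has such a selection for every $\epsilon>0$ and $P>0$. Only the selection may depend on $\epsilon$ and $P$.

Throughout, $1\le\tau\le N-2$.

## III. Distributed Mechanism

### A. Message Network

Let $R_S=\mathcal N\setminus\mathcal N[S]$ be the set of agents that $S$ does not hear.

**Assumption 1.** For every $S$ with $|S|\le\tau$:

- **(A1)** every agent outside $S$ has a neighbor in $R_S$;
- **(A2)** the edges with at least one endpoint in $R_S$ form a connected graph on $\mathcal N\setminus S$.

Unlike the assumptions in [1], [2], this one makes no reference to groups or routes. Put
$$\Gamma=\{1,\dots,2\tau+1\},\qquad d=\tau(4\tau+1)\Delta(\Delta+1).$$

**Fact 2.** Under Assumption 1, $N\ge2\tau+1$. Each agent $i$ can be given distinct *helpers* $h(i,\gamma)$, $\gamma\in\Gamma$, with $h(i,1)=i$, so that they form a connected set $H_i$ and no agent lies in more than $(4\tau+1)\Delta$ of these sets. Consequently, if $|S|\le\tau$, then $H_i$ meets $\mathcal N[S]$ for at most $d$ agents $i$.

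A *flow* $f$ assigns a vector $f_{j,h}$ to each ordered pair of adjacent agents. Its divergence is
$$(\partial f)_j=\sum_h(f_{j,h}-f_{h,j}),$$
and it sums to zero over $j$. Conversely, fix a tree and an orientation of its edges. Every zero-sum family of vectors on the tree's vertices is the divergence of a unique flow supported on the oriented edges, as one sees by removing leaves. This flow is linear in the family, and we say that it *routes* the family. We fix an oriented spanning tree of each $H_i$.

### B. Message Components

The vector $u_i$ must be hidden even from agent $i$, because it shows which of her links are congested. It is therefore divided among her helpers.

A *sharing* of $\varsigma\in\mathbb R$ is a vector $(\Pi(\gamma))_{\gamma\in\Gamma}$, where $\Pi$ is a polynomial of degree at most $\tau$ with $\Pi(0)=\varsigma$. Let $\omega_\gamma=(-1)^{\gamma-1}\binom{2\tau+1}{\gamma}$. The following is a real version of standard facts from [11], [12].

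**Fact 3.** A vector $s\in\mathbb R^\Gamma$ is a sharing if and only if $\sum_\gamma\omega_\gamma\gamma^rs_\gamma=0$ for $r=1,\dots,\tau$. A sharing of $\varsigma$ satisfies
$$\sum_\gamma\omega_\gamma s_\gamma=\varsigma,\qquad\sum_\gamma\omega_\gamma s_\gamma^2=\varsigma^2.$$
For any $\tilde\varsigma\in\mathbb R$ and any $T\subset\Gamma$ with $|T|\le\tau$, the vector

$$\tilde s_\gamma=s_\gamma+(\tilde\varsigma-\varsigma)\prod_{\gamma'\in T}(1-\gamma/\gamma')\tag{2}$$

is a sharing of $\tilde\varsigma$ that agrees with $s$ on $T$.

We also need a fixed subspace. Let $J=L+1+\tau(2L+1)$. For $\beta\in\mathcal B$, let $\beta[i]\in\mathbb R^J$ be $(\beta_{k(i)}^l)_{l\in\mathcal L_i}$ followed by zeros. Let $\mathcal Q$ be the space of families $(Q_\gamma)_{\gamma\in\Gamma}$ of $\mathbb R^J$-valued polynomials in one variable, of degree less than $d$, with $\sum_\gamma Q_\gamma=0$. Write $\delta_1=1$ and $\delta_\gamma=0$ for $\gamma\neq1$. Define

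$$\mathcal Z=\Big\{\big(\delta_\gamma\beta[i]+Q_\gamma(i)\big)_{i\in\mathcal N,\gamma\in\Gamma}:\ \beta\in\mathcal B,\ Q\in\mathcal Q\Big\}.\tag{3}$$

Its dimension satisfies $D\le KL+2\tau dJ$, a bound that does not involve $N$. Fix an orthonormal basis $\phi^1,\dots,\phi^D$ of $\mathcal Z$.

Each agent $j$ has a *register* $w_j$, which is a real vector with the following entries:

- a rate offset $\xi_j$ and a price $p_j$;
- a vector $s_{i\gamma}\in\mathbb R^{2L_i+1}$ for every $(i,\gamma)$ with $h(i,\gamma)=j$;
- a vector $\alpha_j=(\alpha_j^\nu)_{\nu=1}^D$, if $j\in\Gamma$.

The register is not announced. The message of agent $j$ is $m_j=(y_j,q_j,f_j,n_j)$, with unrestricted real entries.

1. The scalar $y_j$ controls her rate.
2. For each neighbor $i$, she quotes a contribution $q_j^i$ to the register of $i$. Registers are defined by $w_j=\sum_{h\in\mathcal N(j)}q_h^j$.
3. For each $i$ with $j\in H_i$ and each neighbor $h\in H_i$, she quotes $f_{j,h}^i\in\mathbb R^J$. These vectors form a flow $f^i$ on $H_i$.
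4. For each neighbor $h$, she quotes a summary message $n_{j,h}\in\mathbb R^B$, where $B=\sum_lK^l+(\tau+1)D+2$. These vectors form a flow $n$ on the whole graph.

### C. Allocation Functions

The rate of agent $j$ is

$$\hat x_j(m)=(y_j+\xi_j)^2.\tag{4}$$

She can obtain any nonnegative rate by choosing $y_j$. A neighbor who hears $y_j$ need not know $\xi_j$.

### D. Tax Functions

Square $s_{i\gamma}$ entrywise, multiply by $\omega_\gamma$, and call the entries of the result $z_{i\gamma}^l,\mu_{i\gamma}^l,\eta_{i\gamma}$, in the same order as in $u_i$. Helper $h(i,\gamma)$ can compute

$$g_{i\gamma}=\Big(\big(z_{i\gamma}^l+\delta_\gamma(\hat x_i-c^l/K^l)\big)_{l\in\mathcal L_i},\ \ \delta_\gamma p_i+\eta_{i\gamma}-\sum_{l\in\mathcal L_i}\mu_{i\gamma}^l,\ \ \big(\omega_\gamma\gamma^rs_{i\gamma}\big)_{r=1}^\tau\Big),$$

which we pad with zeros to length $J$. By Fact 3, the equation

$$\sum_\gamma g_{i\gamma}=\beta[i]\tag{5}$$

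holds exactly when the $s_{i\gamma}$ form sharings, entry by entry, and the squares $u_i$ of the shared numbers satisfy (1a) and (1b).

To avoid checking (5) separately for each of the $N$ agents, let helper $h(i,\gamma)$ compute
$$\zeta_{i\gamma}=g_{i\gamma}+(\partial f^i)_{h(i,\gamma)}.$$
The mechanism checks only that $\zeta\in\mathcal Z$, together with (1c) and (1d). It does so through the following $B$ scalar equations:

$$\text{(1c) and (1d), with } x=\hat x \text{ and } \mu_i^l=\sum_\gamma\mu_{i\gamma}^l,\tag{6a}$$

$$\sum_\gamma\omega_\gamma\gamma^r\alpha_\gamma^\nu=0\qquad(1\le r\le\tau,\ 1\le\nu\le D),\tag{6b}$$

$$\langle\phi^\nu,\zeta\rangle=\sum_\gamma\omega_\gamma\alpha_\gamma^\nu\qquad(1\le\nu\le D),\tag{6c}$$

$$\|\zeta\|^2=\sum_\nu\sum_\gamma\omega_\gamma(\alpha_\gamma^\nu)^2.\tag{6d}$$

Each equation is a sum of terms known to single agents. Assign $p_i\hat x_i$ to agent $i$, the terms in $\mu_{i\gamma}^l$ or $\zeta_{i\gamma}$ to agent $h(i,\gamma)$, and the terms in $\alpha_\gamma$ to agent $\gamma$. Then (6) reads
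$$\sum_jF_j=0,$$
where $F_j\in\mathbb R^B$ is a polynomial in $\hat x_j$, $w_j$, and those $\zeta_{i\gamma}$ with $h(i,\gamma)=j$. It does not involve $n$. The tax is

$$\hat t_j(m)=p_j\hat x_j(m)+\big\|F_j+(\partial n)_j\big\|^2.\tag{7}$$

The first term charges for the rate, at a price determined jointly by the neighbors. The second term gives the incentive to pass on the summaries.

## IV. Mechanism Properties

**Fact 4.** The mechanism (4), (7) is distributed, and its allocation and tax functions are polynomials.

This is immediate from the definitions.

**Theorem 1 (Full Implementation, Privacy and Message Dimension).** Under Assumption 1, the following hold for every multicast network.

1. The mechanism fully implements $x^*$. At every NE, $v_j(\hat x_j)-\hat t_j\ge v_j(0)$ for all $j$, and $\sum_j\hat t_j\ge0$.
2. The mechanism is $\tau$-private.
3. Let $m\in\mathcal{NE}(v)$ and $|S|\le\tau$. If some NE for a profile $\tilde v$ gives $S$ the same rates and prices as $m$, then some NE for $\tilde v$ gives $S$ exactly the same view as $m$.
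4. Each agent's message has dimension $O\big(\tau\Delta L(K+\tau^4\Delta^2)\big)$, with an absolute implied constant.

Part 3 requires neither a selection nor a bound on the valuations. It says that, at every NE, the view rules out no profile that the coalition's rates and prices had not already ruled out.

The proof uses five lemmas. Call $m$ *consistent* if $F_j+(\partial n)_j=0$ for every $j$.

**Lemma 2 (Best Responses).** A profile $m$ lies in $\mathcal{NE}(v)$ if and only if it is consistent and each $\hat x_j(m)$ maximizes $v_j(x)-p_jx$ over $x\ge0$.

The next two lemmas identify the rates and prices that consistent profiles can produce.

**Lemma 3 (Soundness).** If $m$ is consistent, then (6) holds and $\zeta\in\mathcal Z$. For any representation of $\zeta$ as in (3), equation (5) holds for every $i$. Moreover, $(\hat x,p)$ has a certificate.

**Lemma 4 (Construction).** Let $(u,\beta)$ be a certificate for $(x,p)$. Set $y=0$ and $\xi_j=\sqrt{x_j}$, and perform the following steps.

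1. Choose $(s_{i\gamma})_\gamma$ to be sharings of the square roots of the entries of $u_i$.
2. Choose $Q\in\mathcal Q$. Let $f^i$ route $\delta_\gamma\beta[i]+Q_\gamma(i)-g_{i\gamma}$ on the fixed tree of $H_i$.
3. Choose $(\alpha_\gamma^\nu)_\gamma$ to be sharings of the numbers $\langle\phi^\nu,\zeta\rangle$.
4. Choose $q$ to produce these registers, and $n$ to satisfy $\partial n=-F$.

The result is consistent and has rates $x$ and prices $p$. The admissible choices at step $t$ form a translate of a linear space $W_t$, which depends neither on $(x,p,u,\beta)$ nor on earlier choices.

The following lemma is the main step. It changes the outcome of the outsiders using only messages that the coalition does not hear.

**Lemma 5 (Exchange).** Let $m$ be consistent, with rates $x$ and prices $p$, and let $|S|\le\tau$. Suppose that $(\tilde x,\tilde p)$ has a certificate and agrees with $(x,p)$ on $S$. Then there is a consistent $\tilde m$ with rates $\tilde x$, prices $\tilde p$, and $\tilde m_{\mathcal N[S]}=m_{\mathcal N[S]}$.

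**Lemma 6 (Randomization).** Given $\epsilon,P>0$, the choices in Lemma 4 can be randomized so that the following holds. Whenever two pairs with certificates have prices in $[0,P]^N$ and agree on a set $S$ with $|S|\le\tau$, the resulting laws of the view of $S$ are within $\epsilon$ in total variation.

*Proof of Theorem 1.* Let $m\in\mathcal{NE}(v)$. By Lemmas 2 and 3 and Fact 1, $\hat x$ lies in $\mathcal X$ and maximizes $p\cdot x$ there. For every $x\in\mathcal X$, Lemma 2 then gives
$$\sum_jv_j(x_j)\le\sum_jv_j(\hat x_j)+p\cdot(x-\hat x)\le\sum_jv_j(\hat x_j).$$
Hence $\hat x=x^*(v)$. Also $\hat t_j=p_j\hat x_j$ and $p_j\ge v_j'(\hat x_j)>0$, so all taxes are nonnegative. Comparison with rate zero gives individual rationality.

For existence, take $x=x^*(v)$ and $p_j=v_j'(x_j)$. First-order optimality on the convex set $\mathcal X$ shows that $x$ maximizes $p\cdot x$ there, so a certificate exists. By Lemma 2, every profile constructed in Lemma 4 is a NE. This proves part 1.

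Let $\pi_v$ be the law of this construction under the randomization of Lemma 6. If $v_S=\tilde v_S$ and $x_S^*(v)=x_S^*(\tilde v)$, the prices just chosen also agree on $S$. Lemma 6 therefore gives part 2.

For part 3, the rates and prices of the given NE for $\tilde v$ have a certificate by Lemma 3. Apply Lemma 5 to $m$ and this pair. The resulting profile lies in $\mathcal{NE}(\tilde v)$ by Lemma 2.

Finally, Fact 2 bounds the dimension of each message by
$$1+\Delta\big(2+(4\tau+1)\Delta(2L+1)+D\big)+(4\tau+1)\Delta^2J+\Delta B.$$
Since $J=O(\tau L)$ and $D\le KL+O(\tau^4\Delta^2L)$, part 4 follows. ∎

## V. Necessity of the Assumption on the Message Network

**Theorem 7 (Necessity).** Suppose that the agents share a bottleneck and Assumption 1 fails. Then no distributed mechanism that fully implements $x^*$ has a $(\tau,\epsilon,P)$-private selection, for any $\epsilon<1$ and $P>0$.

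The proof adapts the rectangle argument from the theory of message spaces [14]. It uses the valuations

$$v_i(x)=\kappa_i\frac{x}{1+x},\qquad0<\kappa_i\le P.\tag{8}$$

**Lemma 8.** Suppose that the agents share a bottleneck, and let $i\ne j$. There are profiles $v,\tilde v$ of the form (8), differing only at $i$ and $j$, such that
$$x^*(v)=x^*(\tilde v)\ne x^*(\tilde v_i,v_{-i}).$$

*Proof of Theorem 7.* Let $S$ violate Assumption 1. In each case below we choose $i,j\notin S$ and take $v,\tilde v$ from Lemma 8, with common efficient allocation $x$. Suppose that $m\in\mathcal{NE}(v)$ and $\tilde m\in\mathcal{NE}(\tilde v)$ agree on $\mathcal N[S]$. We produce a NE for $(\tilde v_i,v_{-i})$ with allocation $x$, which contradicts full implementation.

*Case 1: (A1) fails at $i$.* Let $j$ be any other agent outside $S$, which exists because $\tau\le N-2$. Since $\mathcal N(i)\subseteq\mathcal N[S]$, agent $i$ faces the same options at $m$ and at $\tilde m$. Both $m_i$ and $\tilde m_i$ give her the rate $x_i$. Each is a best response for some valuation, so they also carry the same tax. Thus $m_i$ is a best response under $\tilde v_i$, and $m\in\mathcal{NE}(\tilde v_i,v_{-i})$.

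*Case 2: (A2) fails.* Split $\mathcal N\setminus S$ into nonempty sets $U,U'$ such that no edge between them has an endpoint in $R_S$. Choose $i\in U$ and $j\in U'$. Let $m^\circ$ equal $\tilde m$ on $R_S\cap U$ and $m$ elsewhere. On the closed neighborhood of any agent in $U$, this profile agrees with $\tilde m$. On the closed neighborhood of any other agent, it agrees with $m$. Hence $m^\circ\in\mathcal{NE}(\tilde v_i,v_{-i})$, and its allocation is $x$.

The sets of equilibrium views under $v$ and $\tilde v$ are therefore disjoint. By inner regularity, $\pi_v$ and $\pi_{\tilde v}$ are concentrated on $\sigma$-compact sets of equilibria. The projections of these sets are disjoint Borel sets, so the laws of the view are at distance one. ∎

By Theorems 1 and 7, a graph supports $\tau$-private full implementation for all multicast networks if and only if it satisfies Assumption 1. We now examine these graphs.

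**Theorem 9 (Admissible Graphs).**

1. Let $\tau=1$. A graph with no cycle of length three or four satisfies Assumption 1 if and only if it is 2-connected. Trees and complete graphs fail it, and a ring satisfies it if and only if $N\ge5$.
2. Assumption 1 implies $\tau<2\sqrt{N/e}$.
3. For every prime power $\tau$, some graph on $N=2(\tau^2+\tau+1)$ agents satisfies Assumption 1.

*Proof.* In a graph with no cycle of length three or four, the closed neighborhood of an agent $s$ contains at most one neighbor of any $i\neq s$. In such a graph, minimum degree greater than $\tau$ implies (A1).

For part 1, the absence of triangles makes (A2) for $S=\{s\}$ equivalent to connectivity after deleting $s$. A 2-connected graph has minimum degree at least two, which gives (A1). This settles trees and rings with $N\ge5$. In a complete graph, $R_{\{s\}}$ is empty. In the ring of four agents, (A2) holds, but (A1) fails at the agent opposite $s$.

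For part 2, we adapt the standard probabilistic bound on dominating sets [15]. Let $i$ have the minimum degree $d_0$. Put each other agent in $S$ independently with probability $\rho=(eN)^{-1/2}$, and then add to $S$ every neighbor of $i$ that is still unheard. A given neighbor is unheard with probability at most $(1-\rho)^{d_0}$. Therefore
$$\mathbb E|S|\le N\rho+d_0e^{-\rho d_0}\le N\rho+\frac1{e\rho}=2\sqrt{N/e}.$$
Every set obtained in this way violates (A1) at $i$, so it has more than $\tau$ members.

For part 3, take the point–line incidence graph of a projective plane of order $\tau$. It has degree $\tau+1$ and girth six, so (A1) holds. In particular, every outsider is adjacent to $R_S$, and every line in $R_S$ is adjacent to a point in $R_S$. Any two points in $R_S$ are joined through their common line by two edges that meet $R_S$. This proves (A2). ∎

The dimension bound in Theorem 1 cannot be made independent of the degree. Call a mechanism *semialgebraic* if its message spaces, allocation functions and tax functions are semialgebraic.

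**Theorem 10 (Dense Graphs).** Consider one link and two groups, and let the message graph be the complement of a ring on $N\ge5$ agents. Assumption 1 holds with $\tau=1$. Every semialgebraic, $1$-private distributed mechanism that fully implements $x^*$ has total message dimension at least $N(N-2)/2$.

*Proof.* Here $R_{\{s\}}=\{s-1,s+1\}$, with indices modulo $N$. These two agents are adjacent, and every other agent except $s$ is adjacent to one of them. So Assumption 1 holds.

Fix $s$ and a small weight $\kappa_s>0$. Let $A$ be the $(N-2)$-dimensional set of weight vectors in (8) with this $\kappa_s$ and with equal group totals. All of them give every agent half the capacity, and this allocation is inefficient when the totals differ. Distinct vectors in $A$ have disjoint sets of NE. Indeed, a common NE would remain a NE after replacing one weight of the first vector by a different weight from the second, which makes the totals unequal.

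Take a $(1,\tfrac12,P)$-private selection and fix $\kappa^0\in A$. For each $\kappa\in A$, the view of $s$ drawn under $\kappa^0$ is an equilibrium view for $\kappa$ with probability at least $\tfrac12$. The relation between views and weights is semialgebraic, hence Borel. By Fubini's theorem, some view is an equilibrium view for a subset of $A$ of positive measure.

Fix this view. The map from $(m_{s-1},m_{s+1})$ to the vector in $A$ for which $m$ is a NE is semialgebraic on its domain, and its image has dimension $N-2$. Semialgebraic maps do not increase dimension, so
$$\dim\mathcal M_{s-1}+\dim\mathcal M_{s+1}\ge N-2.$$
Summing over $s$ proves the claim. ∎

## VI. An Alternative Mechanism with Strict Equilibria

Under (7), an agent is indifferent among many messages. This indifference can be removed without strengthening Assumption 1.

Write $\theta_j=(q_j,f_j,n_j)$. Agent $j$ now quotes $y_j$, a scalar $a_j$, and two vectors for each neighbor $h$. The first is $\theta_{j,h}$, and we define $\theta_j=\sum_{h\in\mathcal N(j)}\theta_{j,h}$. The second is a proxy $\bar\theta_{h,j}$ for the neighbor's vector $\theta_{h,j}$.

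The rate becomes $\hat x_j=\max\{0,y_j+\xi_j\}$, and $F_j$ is computed from it as before. With $\psi_j=\|F_j+(\partial n)_j\|^2$, the tax is

$$\begin{aligned}\hat t_j={}&p_j\hat x_j+\big(\min\{0,y_j+\xi_j\}\big)^2+\Big(\sum_{h\in\mathcal N(j)}(a_j-a_h)-\psi_j\Big)^2\\&+\sum_{h\in\mathcal N(j)}\big(\|\theta_{j,h}-\bar\theta_{j,h}\|^2+\|\theta_{h,j}-\bar\theta_{h,j}\|^2\big).\end{aligned}$$

**Theorem 11.** Under Assumption 1, this continuous distributed mechanism satisfies parts 1 and 2 of Theorem 1, and all its NE are strict. The dimension bound grows by a factor $O(\Delta)$.

*Proof.* Agent $j$ controls neither $p_j$ nor $\xi_j$. For each rate $x\ge0$, exactly one of her messages gives that rate and makes all the squares vanish. She must set $y_j=x-\xi_j$, match her neighbors' vectors, and then solve for $a_j$. Since $v_j$ is strictly concave, a best response is unique whenever it exists.

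At a NE, $\psi_j=\sum_{h\in\mathcal N(j)}(a_j-a_h)$ for all $j$. The right sides sum to zero, so every $\psi_j$ vanishes and the profile is consistent. Efficiency, individual rationality and weak budget balance follow as before.

For existence and privacy, use Lemma 4 with $\xi=x$ and $a=0$. Add a fifth step that chooses vectors $\theta_{j,h}$ with the prescribed sums, and set the proxies equal to them. These choices again form a translate of a fixed linear space.

The exchange of Lemma 5, now with $\tilde\xi_j=\tilde x_j-y_j$, alters $\theta_j$ only for $j\in R_S$. By (A1), such an agent has a neighbor $h\in R_S$. Add the alteration to both $\theta_{j,h}$ and $\bar\theta_{j,h}$, neither of which $S$ hears. This shift is a polynomial in the data and the earlier choices, so the proof of Lemma 6 applies with five steps. ∎

## VII. Conclusion

We have determined the message graphs on which the efficient allocation of every multicast network can be fully implemented with private equilibrium messages. The outsiders must stay connected through messages that the coalition does not hear, and each of them must have a neighbor whom it does not hear. The total message dimension is
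$$O\big(N\tau\Delta L(K+\tau^4\Delta^2)\big).$$
On a ring of at least five agents, privacy against each single agent thus takes $O(KL)$ numbers per agent, however long the ring is.

The guarantees concern equilibrium messages. We do not give a process that reaches the selected equilibria, and we make no claim about what such a process would disclose. The payoffs in our mechanisms need not be concave in an agent's own message. Whether privacy can be combined with a learning guarantee remains open.

## Appendix

*Proof of Fact 1.* Given a certificate, put $b_k^l=c^l/K^l+\beta_k^l$. Then $x_i\le b_{k(i)}^l$ for $l\in\mathcal L_i$, and $\sum_kb_k^l=c^l$. Hence $x\in\mathcal X$. Let $\lambda^l\ge0$ be the right side of (1c). For $\tilde x\in\mathcal X$, equations (1b)–(1d) give
$$p\cdot\tilde x\le\sum_l\sum_{i\in\mathcal N^l}\mu_i^l\tilde x_i\le\sum_l\lambda^l\sum_{k\in\mathcal K^l}\max_{i\in\mathcal G_k^l}\tilde x_i\le\sum_l\lambda^lc^l=p\cdot x.$$

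Conversely, maximizing $p\cdot x$ over $\mathcal X$ is the linear program in $(x,b)$ with constraints $x\ge0$, $x_i\le b_{k(i)}^l$ and $\sum_kb_k^l=c^l$. Its dual minimizes $\sum_l\lambda^lc^l$ subject to
$$\mu\ge0,\qquad\sum_{l\in\mathcal L_i}\mu_i^l\ge p_i,\qquad\sum_{i\in\mathcal G_k^l}\mu_i^l=\lambda^l.$$
Strong duality yields (1), with $z$ and $\eta$ as the slacks.

For the bound, $x_i$, $z_i^l$ and $b_k^l$ lie in $[0,c^l]$. Then (1d) bounds $\mu$, and (1b) bounds $\eta$. ∎

*Proof of Fact 2.* By (A1), $R_S\neq\emptyset$ whenever $|S|\le\tau$. The smaller color class of a properly two-colored spanning tree has at most $N/2$ members and hears everyone. Hence $\tau<N/2$.

Take a closed walk that traverses each edge of this tree twice. Each agent occurs in its cyclic sequence at most $\Delta$ times. Starting at a chosen occurrence of $i$, follow the walk until $2\tau+1$ distinct agents have appeared, and let these be the helpers in order of appearance.

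This segment lies in a tree with $2\tau$ edges, so it has at most $4\tau$ steps. Different agents start at different positions, so each position lies in at most $4\tau+1$ segments. Each agent therefore lies in at most $(4\tau+1)\Delta$ helper sets. The last claim follows from $|\mathcal N[S]|\le\tau(\Delta+1)$. ∎

*Proof of Fact 3.* The $(2\tau+1)$-st finite difference of a polynomial $\Pi$ of degree at most $2\tau$ vanishes. Equivalently,
$$\sum_\gamma\omega_\gamma\Pi(\gamma)=\Pi(0).$$
When $\deg\Pi\le\tau$, apply this identity to $\Pi(X)$, $\Pi(X)^2$ and $X^r\Pi(X)$. This shows that sharings satisfy all the stated equations.

The $\tau$ homogeneous equations are independent, by the Vandermonde determinant and $\omega_\gamma\gamma\ne0$. Their solution space has dimension $\tau+1$, so it equals the space of sharings. Finally, the product in (2) has degree at most $\tau$ in $\gamma$, equals one at zero, and vanishes on $T$. ∎

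*Proof of Lemma 2.* The register $w_j$ does not depend on $m_j$. Agent $j$ can choose $y_j$ to obtain any rate $x\ge0$. She can then choose one vector $n_{j,h}$ to make the square in (7) vanish, because $F_j$ does not involve $n$. Her best responses are therefore exactly the messages that make the square zero and maximize $v_j(x)-p_jx$. ∎

*Proof of Lemma 3.* Summing the consistency equations gives $\sum_jF_j=0$, which is (6). By (6b), (6c) and Fact 3, $(\alpha_\gamma^\nu)_\gamma$ is a sharing of $\langle\phi^\nu,\zeta\rangle$. Equation (6d) then becomes
$$\|\zeta\|^2=\sum_\nu\langle\phi^\nu,\zeta\rangle^2,$$
so $\zeta\in\mathcal Z$.

Write $\zeta_{i\gamma}=\delta_\gamma\beta[i]+Q_\gamma(i)$ and sum over $\gamma$. Both the polynomials and the divergence of $f^i$ sum to zero, which gives (5). Hence $u_i=\sum_\gamma\omega_\gamma s_{i\gamma}^2$, computed entrywise, is nonnegative and satisfies (1a) and (1b). Equation (6a) supplies (1c) and (1d). ∎

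*Proof of Lemma 4.* After step 1, Fact 3 and the certificate give (5) and (6a). The family routed in step 2 therefore sums to zero over $\gamma$. The resulting array is $\zeta_{i\gamma}=\delta_\gamma\beta[i]+Q_\gamma(i)$, which lies in $\mathcal Z$.

Step 3 gives (6b) and (6c), and Parseval's identity gives (6d). Thus $\sum_jF_j=0$, and step 4 is possible because the graph is connected.

At each step the choice is subject to linear equations with fixed coefficients. Only their right sides vary, which proves the last assertion. ∎

*Proof of Lemma 5.* By Lemma 3, write $\zeta_{i\gamma}=\delta_\gamma\beta[i]+Q_\gamma(i)$. Let $(\tilde u,\tilde\beta)$ be a certificate for $(\tilde x,\tilde p)$. Keep $y$ unchanged. Keep $\xi_j$ for $j\in S$, and set $\tilde\xi_j=\sqrt{\tilde x_j}-y_j$ otherwise. We follow the four steps of Lemma 4.

*Step 1.* Use (2) to turn the sharings $(s_{i\gamma})_\gamma$ into sharings of the square roots of the entries of $\tilde u_i$, with $T=\{\gamma:h(i,\gamma)\in S\}$. Then (6a) holds for the new values, and $\sum_\gamma\tilde g_{i\gamma}=\tilde\beta[i]$. Moreover, $\tilde g_{i\gamma}=g_{i\gamma}$ whenever $h(i,\gamma)\in S$. For $\gamma=1$, this uses the agreement of rates and prices on $S$.

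*Step 2.* Put
$$E_{i\gamma}=\tilde g_{i\gamma}-g_{i\gamma}-\delta_\gamma\big(\tilde\beta[i]-\beta[i]\big),$$
so that $\sum_\gamma E_{i\gamma}=0$. Call $i$ *exposed* if $H_i$ meets $\mathcal N[S]$. By Fact 2, at most $d$ agents are exposed.

Let $\tilde Q_\gamma-Q_\gamma$ be the Lagrange interpolant of the values $E_{i\gamma}$ at the exposed $i$. Its degree is less than $d$, and these interpolants sum to zero over $\gamma$ by linearity. Hence $\tilde Q\in\mathcal Q$.

Add to $f^i$ the flow on the fixed tree of $H_i$ that routes the zero-sum family
$$\tilde Q_\gamma(i)-Q_\gamma(i)-E_{i\gamma}.$$
This gives $\tilde\zeta_{i\gamma}=\delta_\gamma\tilde\beta[i]+\tilde Q_\gamma(i)$, so $\tilde\zeta\in\mathcal Z$. If $i$ is exposed, the added flow is zero. Otherwise $H_i\subseteq R_S$. In particular, $\tilde\zeta_{i\gamma}=\zeta_{i\gamma}$ whenever $h(i,\gamma)\in S$.

*Step 3.* Use (2), with $T=\Gamma\cap S$, to turn $(\alpha_\gamma^\nu)_\gamma$ into a sharing of $\langle\phi^\nu,\tilde\zeta\rangle$. All of (6) now holds for the new values, so $\sum_j\tilde F_j=0$. For $j\in S$, we have $\tilde w_j=w_j$ and $\tilde F_j=F_j$.

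*Step 4.* For each $j\notin S$, use (A1) to choose $h\in\mathcal N(j)\cap R_S$, and add $\tilde w_j-w_j$ to $q_h^j$. This produces the new registers.

The vectors $F_j-\tilde F_j$ sum to zero over $\mathcal N\setminus S$. By (A2), this set has a spanning tree in which every edge can be oriented out of an agent of $R_S$. Route these vectors on that tree and add the resulting flow to $n$.

The new profile is consistent and has the required rates and prices. Only messages of agents in $R_S$ have changed. ∎

*Proof of Lemma 6.* At step $t$ of Lemma 4, let the choice $\chi_t$ be the admissible point of least norm, plus $\sigma_t$ times an independent standard Gaussian vector in $W_t$. We choose the scales $\sigma_t$ below.

Call $(\sqrt x,p,\sqrt u,\beta)$ the *data* of a pair with a certificate. By Fact 1, the data are bounded in terms of $P$. Each $\chi_t$ is a polynomial in the data and in the scaled Gaussian vectors drawn so far.

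Apply the proof of Lemma 5 to the profile drawn for the first pair, with the neighbors and the tree in its step 4 fixed for each $S$. Routing is linear, so the result is the output of Lemma 4 for the second pair, with choices
$$\tilde\chi_t=\chi_t+\Lambda_t.$$
The shift $\Lambda_t$ is a polynomial in the two sets of data and in $\chi_1,\dots,\chi_{t-1}$. Indeed, the shifts (2) in steps 1 and 3 involve only the old and new shared numbers. The shift in step 2 is linear in $E$, and the shift in step 4 is linear in $(\tilde w-w,\tilde F-F)$.

There are finitely many sets $S$. Hence $\mathbb E\|\Lambda_t\|\le C_t$ for a constant $C_t>0$ that depends only on the mechanism, $P$ and $\sigma_1,\dots,\sigma_{t-1}$. Successively set $\sigma_t=4C_t/\epsilon$.

Condition on $\chi_1,\dots,\chi_{t-1}$. Then $\chi_t+\Lambda_t$ is Gaussian on the affine space that is admissible for the second pair after $\tilde\chi_1,\dots,\tilde\chi_{t-1}$, with covariance $\sigma_t^2I$ on $W_t$. Its mean differs from the least-norm point of that space by the projection of $\Lambda_t$ onto $W_t$. Its law is therefore within $\|\Lambda_t\|/\sigma_t$, in total variation, of the law prescribed for the second pair at this step.

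Couple the two constructions step by step, using a maximal coupling each time. The second construction makes exactly the choices $\tilde\chi_1,\dots,\tilde\chi_4$, except with probability at most
$$\sum_{t=1}^4\frac{\mathbb E\|\Lambda_t\|}{\sigma_t}\le\epsilon.$$
When it does, the two views coincide by Lemma 5. ∎
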